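\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\EoP}{\mathrm{EoP}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Strong Converses for Blind and Randomness-Assisted Visible Compression of Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an exponential strong converse for the blind compression of every finite dimensional i.i.d.\ mixed-state source: below the Koashi-Imoto rate, the fidelity decays exponentially for all encoders and decoders. More generally, when shared randomness is free, we give a regularized formula for the quantum communication needed to simulate any channel on such a source, and we prove an exponential strong converse at that rate. This includes the visible compression of mixed states with shared randomness. No additivity is assumed. Instead we show that, in the regularized entanglement of purification $\EoP^\infty$, the constraint on the full $n$-copy marginal can be replaced by a constraint on the average one-copy marginal together with an entropy penalty. Without shared randomness we obtain a partial result: as $p\downarrow1$, the limit of the regularized R\'enyi-$p$ entanglement of purification lies between $\frac12\EoP^\infty+\frac14I(A:C)$ and $\EoP^\infty$. Whether it always equals $\EoP^\infty$ remains open.
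\end{abstract}

\maketitle

\section{Introduction and Problem Statement}

The entanglement of purification of a bipartite state $\theta^{AC}$ was defined by Terhal, Horodecki, Leung and DiVincenzo \cite{THLD} as
\begin{equation}
\EoP(\theta):=\inf_{\phi}S(AE)_\phi ,
\end{equation}
where $\phi^{ACEE'}$ ranges over the purifications of $\theta$. Using the R\'enyi entropy $S_p$ in place of $S$ defines $\EoP_p$. We write $\EoP^\infty(\theta):=\lim_n\frac1n\EoP(\theta^{\otimes n})$, and similarly $\EoP_p^\infty$. For $r\ge0$, let $\cP_n(r)$ be the set of states on $A^nC^n$ that have a purification of Schmidt rank at most $e^{nr}$ across $A^nE:C^nE'$. Then $\EoP^\infty(\theta)$ is the infimum of the rates $r$ at which $\theta^{\otimes n}$ can be approximated within $\cP_n(r)$ with vanishing error \cite{THLD}. If $C$ is classical, it is also the optimal rate for the visible compression of an ensemble of mixed states, in which the encoder is told which state to send \cite{Horodecki,Hayashi}.

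Faraji and Khanian \cite{FK} expressed $\EoP_p$ as a minimum output entropy with a prescribed input marginal, and proved additivity at $p=2$ for several families; see also \cite{Faraji}. One reason to seek such results is the \emph{strong converse}, the statement that the fidelity tends to zero at every rate below the optimal one. Khanian \cite{Khanian} showed that the fidelity of visible compression decays exponentially below $\lim_{p\downarrow1}\EoP^\infty_p$, so additivity for $p$ near one would give a strong converse. This route cannot be expected to cover all sources, because $\EoP$ is now known to be nonadditive \cite{KG,KN}.

The same question arises in blind compression, where the encoder receives only the quantum system \cite{Barnum}. Koashi and Imoto \cite{KI1} found the optimal rate for ensembles, and Khanian and Winter \cite{KW} extended it to sources with a quantum reference. A strong converse is known for pure-state ensembles \cite{WinterThesis}, and Ref.~\cite{Khanian} gives a strong converse bound for mixed states under the assumption that the decoder is super-unital. To our knowledge the general case has remained open.

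We treat both problems as instances of channel simulation \cite{QRST,KL}. Let $\rho^{BR}$ be a source with an inaccessible reference $R$, let $\cN$ be a channel from $B$ to $A$, and set $\tau^{AR}:=(\cN\otimes\id)(\rho)$. A code of length $n$ and rate $r$ consists of a shared random variable $w$ with distribution $q_w$, encoding channels $\mathcal E_w$ from $B^n$ to a system of dimension at most $e^{nr}$, and decoding channels $\mathcal D_w$ from that system to $A^n$. The best fidelity is
\begin{equation}\label{eq:Fn}
F_n(r):=\sup F\Bigl(\sum_wq_w(\mathcal D_w\circ\mathcal E_w\otimes\id)(\rho^{\otimes n}),\ \tau^{\otimes n}\Bigr),
\qquad F(\alpha,\beta):=\|\sqrt\alpha\sqrt\beta\|_1^2 .
\end{equation}
Blind compression is the case $\cN=\id$. Visible compression of $\{p_x,\rho_x\}$ is the case $\rho^{BR}=\sum_xp_x\proj x\otimes\proj x$ with $\cN(\proj x)=\rho_x$. For commuting $\rho_x$, its optimal rate with shared randomness is the Holevo quantity \cite{DVC,Winter02}.

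For a state $\sigma$ on $k$ copies of a system, let $\bar\sigma$ denote the average of its $k$ one-copy marginals. Fix a purification $\psi^{BC}$ of the source, with $C=RR'$, and define
\begin{equation}\label{eq:Q}
Q(\rho,\cN):=S(\psi^C)+\inf_{k\ge1}\ \frac1k\inf\Bigl\{\EoP(\sigma^{A^kC^k})-S(\sigma^{C^k})\ :\ \bar\sigma^{C}=\psi^C,\ \ \bar\sigma^{AR}=\tau\Bigr\}.
\end{equation}

We prove four results, all in finite dimension. First, with free shared randomness, $Q(\rho,\cN)$ is a sharp threshold for every source and channel:
\begin{equation}
F_n(r)\to1\quad\text{if } r>Q(\rho,\cN),
\qquad
\limsup_{n}\tfrac1n\log F_n(r)<0\quad\text{if } r<Q(\rho,\cN).
\end{equation}

Second, $Q(\rho,\id)$ is the Koashi-Imoto rate, which is achievable without shared randomness. Hence ordinary blind compression obeys an exponential strong converse, with no restriction on the code.

Third, the construction behind the first result gives
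\begin{equation}\label{eq:onecopy}
\EoP^\infty(\theta)=S(\theta)+\inf_{k\ge1}\ \frac1k\inf\bigl\{\EoP(\sigma)-S(\sigma)\ :\ \bar\sigma=\theta\bigr\}.
\end{equation}
The exponentially many constraints in the formulation of \cite{FK} are thereby reduced to a number that does not grow with $k$.

Fourth, we bound the strong converse threshold without shared randomness up to a factor of two:
\begin{equation}\label{eq:renyi}
\tfrac12\EoP^\infty(\theta)+\tfrac14I(A:C)_\theta\ \le\ \lim_{p\downarrow1}\EoP_p^\infty(\theta)\ \le\ \EoP^\infty(\theta).
\end{equation}
We do not close this gap. In particular, we do not prove the full strong converse for visible compression without shared randomness.

Several ingredients come from earlier work. Paying for a mixture with an entropy difference is the covering argument of Chen and Winter \cite{CW}. The Gaussian description of collective fluctuations comes from quantum central limit theory \cite{GVV} and local asymptotic normality \cite{KahnGuta}. Polynomial filters of small Schmidt rank are familiar from area laws \cite{AKLV}. Modifying few sites in order to obtain a strong converse is the principle of the blowing-up method \cite{AGK}, and it also appears in recent work on the private capacity \cite{CHT}.

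Section~\ref{sec:decor} turns a correlated state with the right average marginal into independent copies, and proves Eq.~\eqref{eq:onecopy}. Section~\ref{sec:filter} extracts such a state from any code whose fidelity is not exponentially small. Section~\ref{sec:sc} proves the strong converses, and Section~\ref{sec:renyi} proves Eq.~\eqref{eq:renyi}. Section~\ref{sec:disc} discusses what is left open.

Logarithms are natural, $d_A:=\dim A$, and superscripts denote marginals, also of vectors. We use Uhlmann's theorem, the Holevo bound, strong subadditivity, the gentle measurement lemma and typical subspaces without further reference.

\section{Removing Correlations Between Copies}\label{sec:decor}

\subsection{Changing the average marginal}

We use the continuity bound of \cite{Winter16}. If two states on $YZ$ have trace distance $\frac12\|\cdot\|_1$ at most $\delta$, then their conditional entropies $S(Y|Z)$ differ by at most $2\delta\log d_Y+g(\delta)$, where $g(\delta):=(1+\delta)\log(1+\delta)-\delta\log\delta$. The following lemma adapts the coupling argument of that paper.

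\begin{lemma}[Repairing the marginal]\label{lem:repair}
Let $\theta,\theta'$ be states on $AC$, and put $\delta:=\|\theta-\theta'\|_1^{1/2}$ and $\mu:=2\delta\log(d_Ad_C)+g(\delta)$. There is a channel $\Gamma$ on $AC$ with $\Gamma(\theta')=\theta$ and the following property. If $\sigma'$ is a state on $n$ pairs with $\bar\sigma'=\theta'$, then $\sigma:=\Gamma^{\otimes n}(\sigma')$ satisfies
\begin{equation}
\bar\sigma=\theta,\qquad \EoP(\sigma)\le\EoP(\sigma')+n\mu,\qquad S(C^n)_\sigma\ge S(C^n)_{\sigma'}-n\mu .
\end{equation}
In particular, $|\EoP^\infty(\theta)-\EoP^\infty(\theta')|\le\mu$.
\end{lemma}

\begin{proof}
Let $X$ be the positive part of $\theta'-\theta$, so that $\theta'\le\theta+X$ and $\Tr X=\delta^2/2$. As in \cite{DR}, set $G:=\theta^{1/2}(\theta+X)^{-1/2}$, with the inverse taken on the support. This is a contraction, and $G\theta'G^\dagger\le\theta$. With $\operatorname{Re}G:=(G+G^\dagger)/2\le I$ we have
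\begin{equation}\label{eq:G}
1-\operatorname{Re}\Tr G\theta'\le\Tr\bigl[(I-\operatorname{Re}G)(\theta+X)\bigr]
=1+\Tr X-\Tr\bigl[\theta^{1/2}(\theta+X)^{1/2}\bigr]\le\delta^2/2 .
\end{equation}
Define $\Gamma(Z):=GZG^\dagger+\Tr[(I-G^\dagger G)Z]\,\beta$, where $\beta$ is the state proportional to $\theta-G\theta'G^\dagger$, or any state if this operator vanishes. Then $\Gamma(\theta')=\theta$, and hence $\bar\sigma=\theta$.

Take a purification of $\sigma'$ and apply $\Gamma$ to one pair at a time. Let $\sigma_i'$ be the marginal of the $i$th pair. The entanglement fidelity of step $i$ is at least $|\Tr G\sigma_i'|^2$, so this step moves the global state by a trace distance of at most $\delta_i:=(2-2\operatorname{Re}\Tr G\sigma'_i)^{1/2}$. It does not change the marginal outside the $i$th pair. By the continuity bound, it therefore changes each of $S(A^nE)$ and $S(C^n)$ by at most $2\delta_i\log(d_Ad_C)+g(\delta_i)$. By Eq.~\eqref{eq:G} and concavity, these changes sum to at most $n\mu$. Assigning the environments of the channels $\Gamma$ to $E'$ gives a purification of $\sigma$, which proves the two inequalities. For the last claim take $\sigma'=\theta'^{\otimes n}$, and then exchange $\theta$ and $\theta'$.
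\end{proof}

\subsection{A local limit theorem}

In the next two lemmas, $\theta$ is a state whose support $\cS$ has dimension $D\ge2$. We call a Hermitian operator $H$ on $\cS$ \emph{centered} if $\Tr\theta H=0$. The map $\Sym$ averages an operator over all permutations of the copies. The first lemma shows that a symmetrized state is close to $\theta^{\otimes N}$ once its collective fluctuations are correct and a fixed fraction of its copies are exact.

\begin{lemma}[Local limit]\label{lem:llt}
Fix $k\ge1$ and $\zeta>0$. There is $\epsilon>0$ such that the following holds. Let $\alpha_m$ be states on $\cS^{\otimes km}$ with
\begin{equation}\label{eq:clt}
\limsup_{m\to\infty}\Bigl|\Tr\bigl[\alpha_m\,(e^{iH/\sqrt m})^{\otimes km}\bigr]-e^{-k\Tr(\theta H^2)/2}\Bigr|\le\epsilon
\quad\text{for all centered }H .
\end{equation}
Then, with $N:=(k+1)m$,
\begin{equation}
\limsup_{m\to\infty}\bigl\|\Sym(\alpha_m\otimes\theta^{\otimes m})-\theta^{\otimes N}\bigr\|_1\le\zeta .
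\end{equation}
\end{lemma}

\begin{proof}
Write $\omega:=\Sym(\alpha_m\otimes\theta^{\otimes m})$, $\Theta:=\theta^{\otimes N}$ and $\nu:=D^2-1$. For $U\in SU(D)$ put
\begin{equation}
f(U):=\Tr\bigl[(\omega-\Theta)U^{\otimes N}\bigr]
=\Bigl(\Tr\bigl[\alpha_mU^{\otimes km}\bigr]-(\Tr\theta U)^{km}\Bigr)(\Tr\theta U)^m .
\end{equation}

\emph{Step 1: the $L^2$ norm of $f$.} Let $\lambda_{\min}>0$ be the least eigenvalue of $\theta$ on $\cS$. Then
\begin{equation}
1-|\Tr\theta U|^2\ge\lambda_{\min}\|U-(\Tr\theta U)I\|_2^2 .
\end{equation}
The right side is at least a positive constant times the squared distance from $U$ to the finite center of $SU(D)$. Hence $f$ is exponentially small outside any fixed neighborhood of the center. Multiplying $U$ by a phase does not change $|f|$, so it suffices to consider a neighborhood of $I$.

There, substitute $U=e^{iH/\sqrt m}$ with $\Tr H=0$. The last factor of $f$ has modulus at most $e^{-c\|H\|_2^2}$. The first factor has modulus at most $2$. Its limit superior is at most $\epsilon$ for each $H$, by Eq.~\eqref{eq:clt} applied to $H-(\Tr\theta H)I$. The reverse Fatou lemma gives
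\begin{equation}\label{eq:L2}
\limsup_m\ m^{\nu/2}\int|f(U)|^2\,dU\le c_1\epsilon^2,
\end{equation}
where $dU$ is the Haar probability measure and $c_1$ depends only on $\theta$.

\emph{Step 2: a smoothing operator.} Fix $\eta>0$ with $2\eta+2\sqrt\eta\le\zeta$. Let $\mathcal B$ be the set of $e^{iH/\sqrt N}$ with $\Tr H=0$ and $\|H\|_2\le\eta$. Define $\kappa(e^{iH/\sqrt N}):=e^{-i\sqrt N\Tr\theta H}/\operatorname{vol}(\mathcal B)$ on $\mathcal B$ and $\kappa:=0$ elsewhere, and set
\begin{equation}
T:=\int\kappa(U)\,U^{\otimes N}dU .
\end{equation}
Then $\int|\kappa|^2\le c_2m^{\nu/2}$, with $c_2$ depending only on $\eta$, $k$ and $D$. The operator $T$ is an average of unitaries $e^{iX}$ with $\Tr\Theta X^2\le\eta^2$. Therefore $\|T\|_\infty\le1$ and $\|T\Theta-\Theta\|_1\le\eta$.

\emph{Step 3: Plancherel's theorem.} By Schur-Weyl duality, $U^{\otimes N}=\bigoplus_\lambda u_\lambda(U)\otimes I_{m_\lambda}$, where the $u_\lambda$ are inequivalent irreducible representations of dimensions $d_\lambda$. In this decomposition,
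\begin{equation}
T=\bigoplus_\lambda T_\lambda\otimes I_{m_\lambda},\qquad
\omega-\Theta=\bigoplus_\lambda Z_\lambda\otimes\frac{I_{m_\lambda}}{m_\lambda},\qquad
f(U)=\sum_\lambda\Tr[Z_\lambda u_\lambda(U)] .
\end{equation}
The Cauchy-Schwarz inequality and Schur orthogonality yield
\begin{equation}
\|T(\omega-\Theta)\|_1^2\le\Bigl(\sum_\lambda d_\lambda\|T_\lambda\|_2^2\Bigr)\Bigl(\sum_\lambda\frac{\|Z_\lambda\|_2^2}{d_\lambda}\Bigr)\le\int|\kappa|^2\,dU\int|f|^2\,dU .
\end{equation}
Choose $\epsilon$ with $c_1c_2\epsilon^2\le\eta^2$. By Eq.~\eqref{eq:L2}, $\|T\omega-\Theta\|_1\le2\eta+o(1)$. Since $T$ is a contraction, it follows that
\begin{equation}
\|\omega-T\omega\|_1\le\|(I-T)\sqrt\omega\|_2\le(2-2\operatorname{Re}\Tr T\omega)^{1/2}\le2\sqrt\eta+o(1).
\end{equation}
The triangle inequality completes the proof.
\end{proof}

\subsection{Correcting the collective fluctuations}

If $\bar\sigma=\theta$, then collective observables have the same means and commutator expectations in $\sigma$ as in $\theta^{\otimes k}$, but their covariances may differ. We correct them using a superposition of product vectors whose number does not grow with $m$.

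\begin{lemma}[Gaussian correction]\label{lem:gauss}
Let $\sigma$ be a state on $k$ pairs with $\bar\sigma=\theta$, and suppose that its last pair is in the state $\theta$ and uncorrelated with the others. Let $\phi\in\cS^{\otimes k}\otimes E\otimes E'$ purify $\sigma$, and let $\epsilon>0$. After enlarging $E$, there are finitely many numbers $c_j$ and vectors $z_j\perp\phi$ in this space such that
\begin{equation}\label{eq:Psi}
\Psi_m:=\sum_jc_j\Bigl(\phi+\frac{z_j}{\sqrt m}\Bigr)^{\otimes m}
\end{equation}
satisfies $\|\Psi_m\|\to1$, and its normalized marginals $\alpha_m$ on $\cS^{\otimes km}$ satisfy Eq.~\eqref{eq:clt}.
\end{lemma}

\begin{proof}
Note that $\bar\sigma=\theta$ forces $\sigma$ to be supported on $\cS^{\otimes k}$. Enlarge $E$ so that the same space contains a purification $\phi_0$ of $\theta^{\otimes k}$, and identify $\phi_0^\perp$ unitarily with $\mathcal K:=\phi^\perp$. For centered $H$, let $H^{(k)}:=\sum_{i=1}^kH_i$, and define the real linear maps
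\begin{equation}
v(H):=H^{(k)}\phi\in\mathcal K,\qquad u(H):=H^{(k)}\phi_0\in\mathcal K .
\end{equation}
Both are injective, because $\|u(H)\|^2=k\Tr\theta H^2$ and, by the assumption on the last pair, $\|v(H)\|^2\ge\Tr\theta H^2$. Moreover,
\begin{equation}
2i\operatorname{Im}\langle v(H),v(H')\rangle=k\Tr\bigl(\theta[H,H']\bigr)=2i\operatorname{Im}\langle u(H),u(H')\rangle .
\end{equation}
Witt's theorem states that a form-preserving bijection between two subspaces of a finite dimensional symplectic space extends to an automorphism. Hence there is a real linear automorphism $M$ of $\mathcal K$ that preserves $\operatorname{Im}\langle\cdot,\cdot\rangle$ and satisfies $Mv(H)=u(H)$.

On the bosonic Fock space over $\mathcal K$, consider the Weyl operators $W(v):=e^{i(a(v)+a^\dagger(v))}$, whose vacuum expectation is $e^{-\|v\|^2/2}$. By the Stone-von Neumann theorem, the representations $W(v)$ and $W(Mv)$ are unitarily equivalent. So some unit vector $\Omega$ satisfies
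\begin{equation}
\langle\Omega|W(v(H))|\Omega\rangle=e^{-\|u(H)\|^2/2}=e^{-k\Tr(\theta H^2)/2}.
\end{equation}
The exponential vectors $e(z):=\bigoplus_{l\ge0}z^{\otimes l}/\sqrt{l!}$ have dense span. Choose a unit vector $\Omega'=\sum_jc_je(z_j)$ with finitely many terms and $\|\Omega'-\Omega\|\le\epsilon/2$.

For $z,z'\in\mathcal K$ and $v=v(H)$, Taylor expansion gives
\begin{equation}
\Bigl\langle\phi+\frac z{\sqrt m}\Big|e^{iH^{(k)}/\sqrt m}\Big|\phi+\frac{z'}{\sqrt m}\Bigr\rangle
=1+\frac{\langle z,z'\rangle+i\langle z,v\rangle+i\langle v,z'\rangle-\frac12\|v\|^2}{m}+O(m^{-3/2}).
\end{equation}
The $m$th power of this number converges to $\langle e(z)|W(v)|e(z')\rangle$. Consequently
\begin{equation}
\langle\Psi_m|(e^{iH/\sqrt m})^{\otimes km}|\Psi_m\rangle\longrightarrow\langle\Omega'|W(v(H))|\Omega'\rangle .
\end{equation}
The limit is within $\epsilon$ of $e^{-k\Tr(\theta H^2)/2}$, and for $H=0$ it equals one.
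\end{proof}

\subsection{The one-copy constraint}

\begin{proposition}[Decorrelation]\label{prop:decor}
Let $\sigma$ be a state on $A^kC^k$ with $\bar\sigma=\theta$. Let $Y$ stand for either $C$ or $AC$, and suppose that
\begin{equation}\label{eq:rate}
kr>\EoP(\sigma)+\Delta,\qquad \Delta:=kS(\theta^Y)-S(\sigma^{Y^k}).
\end{equation}
Then there are finite ensembles $\{q_w,\omega_w\}$ of states in $\cP_N(r)$ such that, as $N\to\infty$,
\begin{equation}\label{eq:decor}
\Bigl\|\sum_wq_w\omega_w-\theta^{\otimes N}\Bigr\|_1\to0,
\qquad
\sum_wq_w\bigl\|\omega_w^{Y^N}-(\theta^Y)^{\otimes N}\bigr\|_1\to0 .
\end{equation}
\end{proposition}

\begin{proof}
If $\theta$ is pure, then $\sigma=\theta^{\otimes k}$ and a typical projection suffices. Assume that $\theta$ is mixed. By subadditivity and concavity, $\Delta\ge0$. Replace $\sigma$ by $\sigma^{\otimes l}\otimes\theta$ with $l$ large. We may then assume that Lemma~\ref{lem:gauss} applies, and that some purification $\phi$ and some $\gamma>0$ satisfy
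\begin{equation}\label{eq:budget}
S(A^kE)_\phi+\Delta+\log d_A+6\gamma<kr .
\end{equation}
Fix $\zeta>0$, take $\epsilon$ from Lemma~\ref{lem:llt}, and take $\Psi_m$ and $\alpha_m$ from Lemma~\ref{lem:gauss}. With $N=(k+1)m$, the state $\omega:=\alpha_m\otimes\theta^{\otimes m}$ satisfies
\begin{equation}\label{eq:symclose}
\|\Sym\omega-\theta^{\otimes N}\|_1\le\zeta+o(1).
\end{equation}

\emph{Step 1: typical spectra.} Let $Z$ be $A^kE$ or $Y^k$. Each term of Eq.~\eqref{eq:Psi} is a bounded multiple of the $m$th tensor power of a unit vector that converges to $\phi$. By Chebyshev's inequality, this tensor power is within $o(1)$ of a vector whose nonzero squared Schmidt coefficients, for the cut between $Z^m$ and the rest, lie between $e^{-m(S(Z)_\phi+\gamma/2)}$ and $e^{-m(S(Z)_\phi-\gamma/2)}$. The Schmidt rank and the largest Schmidt coefficient are both subadditive, and the number of terms is fixed. Thus $\Psi_m$ is within $o(1)$ of a unit vector of Schmidt rank at most $e^{m(S(Z)_\phi+\gamma)}$ whose squared Schmidt coefficients are at most $e^{-m(S(Z)_\phi-\gamma)}$. Including the factor $\theta^{\otimes m}$, we obtain:
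\begin{enumerate}
\item[(a)] $\omega$ is within $o(1)$ of a state $\tilde\omega$ with a purification of Schmidt rank at most $e^{m(S(A^kE)_\phi+\gamma)}d_A^m$;
\item[(b)] $\omega^{Y^N}$ is within $o(1)$ of a state $\xi$ with $\|\xi\|_\infty\le e^{-NS(\theta^Y)+m(\Delta+2\gamma)}$.
\end{enumerate}

\emph{Step 2: sampling permutations.} Let $w=(\pi_1,\dots,\pi_L)$ be a list of $L:=\lceil e^{m(\Delta+4\gamma)}\rceil$ independent uniformly random permutations of the $N$ pairs, and put
\begin{equation}
\omega_w:=\frac1L\sum_{l=1}^L\pi_l\,\tilde\omega\,\pi_l^\dagger .
\end{equation}
Permuting the pairs is a local unitary. Recording $l$ in both $E$ and $E'$ purifies the mixture and multiplies the Schmidt rank by at most $L$. By (a) and Eq.~\eqref{eq:budget}, $\omega_w\in\cP_N(r)$ for large $m$. The average of $\omega_w$ is $\Sym\tilde\omega$, which is within $\zeta+o(1)$ of $\theta^{\otimes N}$.

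\emph{Step 3: the marginal on $Y^N$.} Let $\Pi$ be a permutation invariant typical projector for $(\theta^Y)^{\otimes N}$, of rank at most $e^{NS(\theta^Y)+m\gamma}$. Equation~\eqref{eq:symclose} gives $\Tr\Pi\xi\ge1-\zeta-o(1)$. Hence $\xi':=\Pi\xi\Pi$ is within $2\sqrt\zeta+o(1)$ of $\tilde\omega^{Y^N}$. All permuted copies of $\xi'$ are supported on the range of $\Pi$. A variance estimate in the Hilbert-Schmidt norm, together with (b), therefore gives
\begin{equation}
\mathbb E_w\Bigl\|\frac1L\sum_l\pi_l\xi'\pi_l^\dagger-\Sym\xi'\Bigr\|_1
\le\Bigl(\frac{\Tr\Pi\cdot\Tr\xi'^2}{L}\Bigr)^{1/2}\le e^{-m\gamma/2}.
\end{equation}
The second expression in Eq.~\eqref{eq:decor} is thus at most $4\sqrt\zeta+\zeta+o(1)$.

If $N$ is not a multiple of $k+1$, append at most $k$ copies of $\theta$. This multiplies the Schmidt rank by a constant, which Eq.~\eqref{eq:budget} allows for. Since $\zeta$ was arbitrary, the proposition follows.
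\end{proof}

\begin{theorem}[One-copy constraint]\label{thm:onecopy}
Every state $\sigma$ on $A^kC^k$ satisfies
\begin{equation}\label{eq:key}
k\,\EoP^\infty(\bar\sigma)\le\EoP(\sigma)+kS(\bar\sigma)-S(\sigma).
\end{equation}
Consequently, Eq.~\eqref{eq:onecopy} holds.
\end{theorem}

\begin{proof}
Put $\theta=\bar\sigma$ and let $r$ satisfy Eq.~\eqref{eq:rate} with $Y=AC$. The second limit in Eq.~\eqref{eq:decor} provides states $\omega_N\in\cP_N(r)$ with $\|\omega_N-\theta^{\otimes N}\|_1\to0$. Lemma~\ref{lem:repair}, applied to the single pair $A^NC^N$, gives
\begin{equation}
N\,\EoP^\infty(\theta)=\EoP^\infty(\theta^{\otimes N})\le\EoP^\infty(\omega_N)+o(N)\le Nr+o(N).
\end{equation}
This proves Eq.~\eqref{eq:key}, which is one inequality in Eq.~\eqref{eq:onecopy}. The other follows by taking $\sigma=\theta^{\otimes k}$.
\end{proof}

\section{A Low-Degree Filter}\label{sec:filter}

From now on, asymptotic statements may refer to a subsequence of block lengths. In the following lemma $R$ is a tensor factor of $C$, possibly all of $C$.

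\begin{lemma}[Filtering]\label{lem:filter}
Let $\tau$ be a state on $AR$. Suppose that for infinitely many $n$ there is an ensemble of unit vectors $\phi_w$ on $A^nE:C^nE'$, each of Schmidt rank at most $e^{nr}$, with
\begin{equation}
F\Bigl(\sum_wq_w\phi_w^{A^nR^n},\ \tau^{\otimes n}\Bigr)\ge e^{-o(n)} .
\end{equation}
Then for some member $\phi$ of each ensemble there is a unit vector $\phi'$ with the following properties.
\begin{enumerate}
\item[(i)] Its Schmidt rank is at most $e^{nr+o(n)}$, and its average marginal on $AR$ converges to $\tau$.
\item[(ii)] $\phi'^{\,E}\le e^{o(n)}\phi^E$ and $\phi'^{\,E'}\le e^{o(n)}\phi^{E'}$.
\item[(iii)] Let $Y$ be $A$ or $C$, and suppose that $\phi^{Y^n}\le e^{o(n)}\alpha^{\otimes n}$ for a fixed state $\alpha$. Then $S(Y^n)_{\phi'}\ge nS(\alpha)-o(n)$, and the average marginal of $\phi'$ on $Y$ converges to $\alpha$.
\end{enumerate}
\end{lemma}

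\begin{proof}
\emph{Step 1: a test for the average marginal.} Let $H_1,\dots,H_J$ be Hermitian contractions that span $\{H=H^\dagger:\Tr\tau H=0\}$. Write $\bar H_j$ for the average of $H_j$ over the $n$ copies, and define
\begin{equation}
T:=\frac1J\sum_{j=1}^J\bar H_j^2,\qquad 0\le T\le I .
\end{equation}
For an integer $s\le n$, expand $\Tr[\tau^{\otimes n}T^s]$ as an average over strings of $2s$ sites. A term vanishes if some site occurs exactly once. There are at most $\binom ns s^{2s}\le(ens)^s$ other strings, and each term has modulus at most one. Hence $\Tr[\tau^{\otimes n}T^s]\le(es/n)^s$.

Write the lower bound on the fidelity as $e^{-n\delta}$, where $\delta\to0$ and, after increasing $\delta$ if necessary, $n\delta\to\infty$. Put $\eta:=\sqrt\delta$ and $s:=\lfloor n\eta/e^2\rfloor$. By Markov's inequality, the event $T>\eta$ has probability at most $e^{-s}$ in $\tau^{\otimes n}$. Let $P$ be the probability of $T\le\eta$ in the average of the ensemble. Monotonicity of the fidelity gives $e^{-n\delta/2}\le\sqrt P+e^{-s/2}$. So for large $n$, some member $\phi$ gives the event $T\le\eta$ probability at least $e^{-n\delta}/4$.

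\emph{Step 2: the filter.} Put $\ell:=\lceil n\delta^{1/4}\rceil=o(n)$ and
\begin{equation}
O:=\frac{(I-T)^\ell}{\|(I-T)^\ell\phi\|},\qquad\phi':=O\phi .
\end{equation}
The squared denominator is at least $\frac14e^{-n\delta}(1-\eta)^{2\ell}=e^{-o(n)}$. In $\phi'$, the event $T>2\eta$ has probability at most
\begin{equation}
4e^{n\delta}\Bigl(\frac{1-2\eta}{1-\eta}\Bigr)^{2\ell}\le4e^{n\delta-2\ell\eta}\longrightarrow0 .
\end{equation}
Thus $\langle\phi'|T|\phi'\rangle\to0$. It follows that $\langle\phi'|\bar H_j|\phi'\rangle\to0$ for all $j$, so the average marginal on $AR$ converges to $\tau$.

Expand each $H_j$ in products of discrete Weyl operators on $A$ and on $C$. The coefficients of $I-T$ then have an absolute sum bounded independently of $n$. Multiplying out and collecting terms gives
\begin{equation}\label{eq:O}
O=\sum_ac_a\,U_a\otimes V_a,\qquad\sum_a|c_a|\le e^{o(n)},
\end{equation}
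where $U_a$ and $V_a$ are Weyl operators on $A^n$ and $C^n$ that act on at most $2\ell$ sites. There are only $e^{o(n)}$ such operators, which completes the proof of (i). The Cauchy-Schwarz inequality gives
\begin{equation}
\proj{\phi'}\le\Bigl(\sum_a|c_a|\Bigr)\sum_a|c_a|\,(U_a\otimes V_a)\proj\phi(U_a\otimes V_a)^\dagger,
\end{equation}
and (ii) follows by taking partial traces.

\emph{Step 3: one-party marginals.} Assume the hypothesis of (iii). Let $\Pi$ be any projector on $Y^n$ for which $\Tr[\alpha^{\otimes n}(I-\Pi)]$ is exponentially small. Since $\|O\|_\infty\le e^{o(n)}$, we have $\|\phi'-O\Pi\phi\|\to0$. We use this twice, with a fixed $\gamma>0$.

First let $\Pi$ project onto the eigenvalues of $\alpha^{\otimes n}$ that are at most $e^{-n(S(\alpha)-\gamma)}$. Across the cut between $Y^n$ and the rest, the squared Schmidt coefficients of $\Pi\phi$ are at most $e^{-n(S(\alpha)-\gamma)+o(n)}$. By Eq.~\eqref{eq:O}, the same holds for $O\Pi\phi$. Continuity of the entropy gives $S(Y^n)_{\phi'}\ge n(S(\alpha)-\gamma)-o(n)$.

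Next let $G$ be a Hermitian contraction on $Y$ with $\Tr\alpha G=0$, and let $\Pi$ project onto $|\bar G|\le\gamma$. In a product eigenbasis of $\bar G$, each term of Eq.~\eqref{eq:O} changes at most $2\ell$ symbols. Hence $O\Pi\phi$ lies in the spectral subspace $|\bar G|\le\gamma+4\ell/n$, and $|\langle\phi'|\bar G|\phi'\rangle|\le\gamma+o(1)$. Letting $\gamma\to0$ proves (iii).
\end{proof}

\section{Strong Converse Theorems}\label{sec:sc}

\subsection{Channel simulation with shared randomness}

\begin{theorem}[Strong converse with shared randomness]\label{thm:main}
Let $\rho^{BR}$ and $\cN$ be a finite dimensional source and channel, and let $F_n(r)$ be the best fidelity \eqref{eq:Fn} with free shared randomness. If $r>Q(\rho,\cN)$, then $F_n(r)\to1$. If $0\le r<Q(\rho,\cN)$, then there is $c>0$ such that $F_n(r)\le e^{-cn}$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
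\emph{Achievability.} Let $r>Q(\rho,\cN)$. Some $\sigma$ that is admissible in Eq.~\eqref{eq:Q} satisfies Eq.~\eqref{eq:rate} with $Y=C$. Put $\theta=\bar\sigma$ and take the ensembles of Proposition~\ref{prop:decor}. Each $\omega_w$ has a purification $\phi_w\in M_w\otimes C^N\otimes E'$, where $M_w\subseteq A^N\otimes E$ has dimension at most $e^{Nr}$.

Let $\epsilon_w:=\|\omega_w^{C^N}-(\psi^C)^{\otimes N}\|_1$. By Uhlmann's theorem, after enlarging $E'$, there is an isometry $B^N\to M_w\otimes E'$ that maps $\psi^{\otimes N}$ to within $2\sqrt{\epsilon_w}$ of $\phi_w$ in trace norm. The encoder applies this isometry and sends $M_w$. The decoder embeds $M_w$ in $A^N\otimes E$ and discards $E$. By Eq.~\eqref{eq:decor}, the average output is within $o(1)$ of $\theta^{\otimes N}$, whose marginal on $A^NR^N$ is $\tau^{\otimes N}$.

\emph{Converse.} Suppose that no such $c$ exists. Then along a subsequence there are codes of rate $r$ with fidelity $e^{-o(n)}$. Dilate $\mathcal E_w$ and $\mathcal D_w$ to isometries, with environments $E'$ and $E$ respectively, and apply them to $\psi^{\otimes n}$. The resulting vectors $\phi_w$ have Schmidt rank at most $e^{nr}$ across $A^nE:C^nE'$, and $\phi_w^{C^n}=(\psi^C)^{\otimes n}$.

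Let $\sigma'$ be the marginal on $A^nC^n$ of the vector given by Lemma~\ref{lem:filter}. Then
\begin{equation}
\EoP(\sigma')\le nr+o(n),\qquad S(C^n)_{\sigma'}\ge nS(\psi^C)-o(n).
\end{equation}
Along a further subsequence, $\bar\sigma'$ converges to a state $\theta$, which satisfies $\theta^{AR}=\tau$ and $\theta^C=\psi^C$. Lemma~\ref{lem:repair} replaces $\sigma'$ by a state $\sigma$ with $\bar\sigma=\theta$ that obeys the same two bounds. This state is admissible in Eq.~\eqref{eq:Q}. Hence $Q(\rho,\cN)\le r$.
\end{proof}

When the source is an ensemble, so that $R$ is classical, the fidelity in Eq.~\eqref{eq:Fn} is $\bigl(\sum_{x^n}p(x^n)\sqrt{F_{x^n}}\bigr)^2$, where $F_{x^n}$ is the fidelity for the signal $x^n$. Therefore the average fidelity $\sum_{x^n}p(x^n)F_{x^n}$ is at most $\sqrt{F_n(r)}$, and it also decays exponentially.

\subsection{Blind compression}

We recall the Koashi-Imoto theorem \cite{KI2}, in its form for a quantum reference \cite{HJPW,KW}. For every $\rho^{BR}$ there is a decomposition
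\begin{equation}
\supp\rho^B=\bigoplus_jL_j\otimes N_j,\qquad
\rho^{BR}=\bigoplus_jp_j\,\rho_j^{L_jR}\otimes\omega_j^{N_j},
\end{equation}
with the following property. If a channel $\Lambda$ on $B$ satisfies $(\Lambda\otimes\id)(\rho)=\rho$, then each of its Kraus operators acts on $\supp\rho^B$ as $\bigoplus_jI_{L_j}\otimes K_j$. The Koashi-Imoto rate is
\begin{equation}
S_{\mathrm{KI}}(\rho):=H(p)+\sum_jp_jS(\rho_j^{L_j}).
\end{equation}
Every larger rate is achievable without shared randomness: the encoder discards the systems $N_j$ and compresses the rest, and the decoder prepares the states $\omega_j$ again \cite{KI1,KW}.

\begin{theorem}[Strong converse for blind compression]\label{thm:blind}
For every finite dimensional source $\rho^{BR}$ we have $Q(\rho,\id)=S_{\mathrm{KI}}(\rho)$. Hence for each $0\le r<S_{\mathrm{KI}}(\rho)$ there is $c>0$ such that, for all sufficiently large $n$, every blind compression code of length $n$ and rate $r$ has fidelity at most $e^{-cn}$. This holds with or without shared randomness.
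\end{theorem}

\begin{proof}
By achievability and Theorem~\ref{thm:main}, it suffices to prove $Q(\rho,\id)\ge S_{\mathrm{KI}}(\rho)$.

For $x=(j,l)$ let $P_x:=\proj l^{L_j}\otimes I_{N_j}$, where $\{|l\rangle\}$ is an eigenbasis of $\rho_j^{L_j}$. The distribution $t(x):=\Tr\rho^BP_x$ has entropy $S_{\mathrm{KI}}(\rho)$. The projectors $P_x$ commute with $\rho^B$, so the Schmidt decomposition of $\psi$ provides orthogonal projectors $\tilde P_x$ on $C$ with $P_x\psi=\tilde P_x\psi$. Complete both families to measurements.

Let $\sigma$ be admissible in Eq.~\eqref{eq:Q}. Since $\bar\sigma^C=\psi^C$, we have $\bar\sigma=(\Lambda\otimes\id)(\psi)$ for some channel $\Lambda$. Since $\bar\sigma^{AR}=\rho$, this channel preserves the source, so its Kraus operators commute with every $P_x$ on $\supp\rho^B$. The measurements $\{P_x\}$ and $\{\tilde P_x\}$ therefore agree with probability one on $\bar\sigma$, and hence on each pair of $\sigma$.

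Let $X^k$ be the common string of outcomes. The Holevo bound gives $S(A^kE)\ge H(X^k)$ for every purification of $\sigma$, so
\begin{equation}
\EoP(\sigma)\ge H(X^k).
\end{equation}
The average marginals of $\sigma^{C^k}$ and of $X^k$ are $\psi^C$ and $t$. Data processing thus gives
\begin{equation}
kS(\psi^C)-S(\sigma^{C^k})=D\bigl(\sigma^{C^k}\big\|(\psi^C)^{\otimes k}\bigr)\ge D\bigl(P_{X^k}\big\|t^{\otimes k}\bigr)=kS_{\mathrm{KI}}(\rho)-H(X^k).
\end{equation}
Adding the two inequalities proves the claim.
\end{proof}

\section{The R\'enyi Entanglement of Purification Near Order One}\label{sec:renyi}

Without shared randomness we must use Proposition~\ref{prop:decor} with $Y=AC$. This requires a lower bound on the joint entropy of the filtered state, which Lemma~\ref{lem:filter} does not supply. We obtain one from strong subadditivity.

\begin{theorem}[Unassisted bound]\label{thm:renyi}
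For a finite dimensional state $\theta^{AC}$, let
\begin{equation}
r_*:=\tfrac12\EoP^\infty(\theta)+\tfrac14I(A:C)_\theta .
\end{equation}
If $0\le r<r_*$, then $\sup_{\sigma\in\cP_n(r)}F(\sigma,\theta^{\otimes n})$ decays exponentially in $n$. Moreover,
\begin{equation}
r_*\le\lim_{p\downarrow1}\EoP_p^\infty(\theta)\le\EoP^\infty(\theta).
\end{equation}
If $C$ is classical, both statements hold with $r_*=\frac12\EoP^\infty(\theta)+\frac12I(A:C)_\theta$.
\end{theorem}

\begin{proof}
Suppose that along a subsequence there are states in $\cP_n(r)$ with fidelity $e^{-o(n)}$. We show that $r\ge r_*$.

\emph{Step 1: choosing the vector to be filtered.} Let $\chi$ be a purification of such a state with Schmidt rank at most $e^{nr}$. Restrict $E$ and $E'$ to the supports of its marginals, which have dimension $e^{O(n)}$. By Uhlmann's theorem and a projection on the purifying system, there is a vector $\Psi$ with
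\begin{equation}
\Psi^{A^nC^n}\le\theta^{\otimes n},\qquad|\langle\chi|\Psi\rangle|\ge e^{-o(n)} .
\end{equation}
For integers $a\ge0$, let $P_a$ project onto the eigenvalues of $\Psi^E$ in $(e^{-a-1},e^{-a}]$, and define $P_b'$ on $E'$ in the same way. By the dimension bound, the part of $\Psi$ in which $a$ or $b$ exceeds a large multiple of $n$ is exponentially small. One of the remaining $O(n^2)$ vectors $\Phi:=P_aP'_b\Psi$ therefore satisfies $|\langle\chi|\Phi\rangle|\ge e^{-o(n)}$.

We have $\Phi^E\le e^{-a}I$ and $\Phi^{E'}\le e^{-b}I$. The operator $\Phi^{A^nC^n}\le\theta^{\otimes n}$ has rank at most $e^{a+b+2}$ and trace $e^{-o(n)}$. For any fixed $\gamma>0$, a subspace of dimension $e^{n(S(\theta)-\gamma)}$ carries exponentially small weight in $\theta^{\otimes n}$. Hence
\begin{equation}\label{eq:ab}
a+b\ge nS(\theta)-o(n).
\end{equation}

Keep the $\lfloor e^{nr}\rfloor$ largest Schmidt terms of $\Phi$ across $A^nE:C^nE'$. Their total weight is $z\ge|\langle\chi|\Phi\rangle|^2$. Let $\phi$ be their normalized sum. Then
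\begin{equation}
\phi^{A^nE}\le\Phi^{A^nE}/z,\qquad\phi^{C^nE'}\le\Phi^{C^nE'}/z,\qquad
F(\phi^{A^nC^n},\theta^{\otimes n})\ge|\langle\phi|\Phi\rangle|^2=z .
\end{equation}

\emph{Step 2: the joint entropy.} Apply Lemma~\ref{lem:filter} to $\phi$, with $R=C$ and $\tau=\theta$. Up to terms $o(n)$, the entropies of $\phi'$ satisfy
\begin{equation}
S(A^n)\ge nS(\theta^A),\quad S(C^n)\ge nS(\theta^C),\quad S(E)\ge a,\quad S(E')\ge b,\quad S(A^nE)=S(C^nE')\le nr .
\end{equation}
Strong subadditivity, in the form of weak monotonicity, gives
\begin{equation}
S(A^nC^n)+S(A^nE)\ge S(C^n)+S(E),\qquad S(A^nC^n)+S(C^nE')\ge S(A^n)+S(E').
\end{equation}
Adding these and using Eq.~\eqref{eq:ab}, we find
\begin{equation}\label{eq:joint}
S(A^nC^n)_{\phi'}\ge n\bigl(S(\theta)+\tfrac12I(A:C)_\theta-r\bigr)-o(n).
\end{equation}
The average marginal of $\phi'$ converges to $\theta$. Theorem~\ref{thm:onecopy} and the continuity in Lemma~\ref{lem:repair} now yield $\EoP^\infty(\theta)\le2r-\frac12I(A:C)_\theta$, that is, $r\ge r_*$.

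If $C$ is classical, dephase $C^n$ in $\phi'$, keeping the record in $E'$. This preserves the Schmidt rank, $S(A^n)$ and the limit of the average marginal, and it does not decrease $S(C^n)$. The Holevo bound then gives $I(A^n:C^n)\le nr+o(n)$. So Eq.~\eqref{eq:joint} holds for the dephased state with $I(A:C)_\theta$ in place of $\frac12I(A:C)_\theta$, which gives the stronger value of $r_*$.

\emph{Step 3: R\'enyi entropies.} The limit exists and is at most $\EoP^\infty(\theta)$, because $S_p$ decreases in $p$. Suppose that it is smaller than $r_1$, where $r_1<r<r_*$. For each $p>1$ and all large $n$, some purification of $\theta^{\otimes n}$ has squared Schmidt coefficients $\lambda_i$ with $\sum_i\lambda_i^p\ge e^{-(p-1)nr_1}$. Hence
\begin{equation}
\sum_{i:\,\lambda_i>e^{-nr}}\lambda_i\ \ge\ e^{-(p-1)nr_1}-e^{-(p-1)nr}.
\end{equation}
This sum has at most $e^{nr}$ terms. Truncating the purification to them gives a state in $\cP_n(r)$ whose fidelity is at least the right side. As $p$ can be arbitrarily close to one, this contradicts the exponential decay proved above.
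\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

We have proved exponential strong converses for blind compression and, with free shared randomness, for visible compression and channel simulation on an arbitrary finite dimensional i.i.d.\ source. The argument has two parts. A filter of degree $o(n)$ turns a code of subexponentially small fidelity into a state with the correct average marginal. A finite superposition, followed by random permutations, turns many copies of that state into independent copies of the target. Neither part uses additivity.

The main remaining question is whether $\lim_{p\downarrow1}\EoP^\infty_p=\EoP^\infty$ for every state. By Theorem~\ref{thm:onecopy}, it would suffice to find a filtered state whose joint entropy is $nS(\theta)-o(n)$. The difficulty is that truncating the Schmidt decomposition across $A^nE:C^nE'$ may lower the entropy across the other cut, $A^nC^n:EE'$. Equation~\eqref{eq:joint} limits this loss but does not remove it.

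Our converse proofs also give no explicit exponent. For blind compression the threshold is a single-letter quantity, and it is natural to ask whether the optimal exponent has a single-letter form as well.

\end{document}
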